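# What Is a Goal Gradient Worth? Sharp Sample Counts for Distilling Smooth Deep Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned Q-learning can be treated as knowledge distillation, in which the critic fits both its target and the target's gradient with respect to the goal. This supplies $d+1$ numbers per sample, where $d$ is the goal dimension. We prove that, for deep networks, these numbers are as independent as the parameter count allows. Consider a fully connected network of any depth with $P$ parameters, hidden widths at least $d+1$, and tanh, logistic, softplus, SiLU or GELU activations. For almost all weights and inputs, the values and goal gradients at $n$ inputs have a parameter Jacobian of rank exactly $\min\{P,n(d+1)\}$. Hence, with exact labels, $\lceil P/(d+1)\rceil+1$ samples drawn from a density identify almost every teacher within its architecture, and fewer than $P/(d+1)$ do not. Values alone require at least $P$ samples. We extend this law to relabeled goals, to higher derivatives in wider networks, and to realizable Bellman equations with deterministic analytic dynamics and analytic backups. We also show that it fails for ReLU critics.

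## 1 Introduction

Levine and Feizi (2022) observed that the critic update in goal-conditioned reinforcement learning is a distillation problem: the Bellman target is a teacher, to be matched at every goal. Their algorithm, ReenGAGE, matches goal gradients as well as values. They proved that this reduces the number of replay transitions from order $d^2$ to order $d$ in two examples, both with a closed-form critic whose only parameter is a rotation matrix. They also noted that goal relabeling might achieve a similar saving.

This leaves two questions. How much does a goal gradient save when the critic is a deep network? And how does that saving combine with relabeling? Counting equations gives only a lower bound on the sample size, because derivative equations can be redundant. For polynomials, deciding when they are redundant was a classical problem, settled by Alexander and Hirschowitz (1995). We prove the corresponding theorem for deep networks.

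Our results concern fully connected networks, exact labels, and almost all weights and inputs. The first three items below assume one of the five activations above and hidden widths at least $d+1$.

1. We prove an **exact rank formula** for values and goal gradients, at every depth (Theorem 1). It also covers higher derivatives, given wider layers and at least two of them.
2. We determine the **sample complexity of gradient distillation** to within one sample, and show that **relabeling and gradients multiply** (Theorem 2). With $k$ goals per transition, $P/(k(d+1))$ transitions are needed and essentially suffice, until this number falls to about twice the state-action dimension.
3. We obtain the same count for the **Bellman equation**, in realizable environments with deterministic analytic dynamics (Theorem 3). It holds at every discount for a fixed analytic goal-dependent actor, and at all but finitely many discounts for soft Q-learning.
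4. For the same activations, we show that when the goal dimension exceeds the common width of the layers, about **one sample per neuron** and state-action coordinate suffices (Proposition 4).
5. We show that **ReLU critics** do not obey the rank formula (Proposition 5).

## 2 Preliminaries and Notation

States, actions and goals lie in bounded open boxes $\mathcal S,\mathcal A,\mathcal G$. We write $u=(s,a)\in\mathbb R^p$, $g\in\mathbb R^d$ and $x=(u,g)$, with $d\ge1$. We allow $p=0$, which is ordinary distillation with full input gradients. The critic has $L\ge1$ hidden layers of widths $w_1,\dots,w_L$:

$$h^0=x,\qquad h^\ell=\sigma(W_\ell h^{\ell-1}+b_\ell),\qquad Q_\theta(x)=v^\top h^L+c.$$

With $w_0=p+d$, it has $P=\sum_{\ell}w_\ell(w_{\ell-1}+1)+w_L+1$ parameters.

A *buffer* consists of $n$ transitions, starting from $u_1,\dots,u_n$, each paired with $k$ goals of its own. This gives $N=nk$ *tuples* $x_1,\dots,x_N$. At each tuple we match all goal derivatives of order at most $r$. There are $J=\binom{d+r}{r}$ of them. For a residual function $f$, the loss is

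$$\mathcal L=\sum_{i=1}^N\sum_{|\alpha|\le r}\omega_\alpha\big(\partial_g^\alpha f(x_i)\big)^2,\qquad \omega_\alpha>0.\tag{1}$$

The DDPG critic loss (Lillicrap et al. 2016) has $r=0$ and $J=1$. The dense-reward ReenGAGE loss has $r=1$ and $J=d+1$. Taking $k>1$ models relabeling with randomly drawn goals.

"Almost surely" means for Lebesgue-almost every pair of a parameter $\theta$ and a buffer. This covers every joint density, and independence is not needed.

We use the following assumptions:

- **(A1)** The activation $\sigma$ is $\tanh$, the logistic function $\chi(z)=1/(1+e^{-z})$, softplus $\log(1+e^z)$, SiLU $z\chi(z)$, or GELU $z\Phi(z)$. Here $\Phi$ is the standard normal distribution function.
- **(A2)** Every hidden width is at least $J$. If $r\ge2$, then also $L\ge2$.

Finally, we set

$$n_0=\begin{cases}\lceil P/(kJ)\rceil&\text{if }kJ\le w_1,\\ \max\{\lceil P/(kJ)\rceil,\;2(p+1)\}&\text{otherwise.}\end{cases}$$

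Under (A2), the first case always applies when $k=1$.

## 3 Theoretical Properties

All proofs are in the appendix.

### 3.1 Independence of Gradient Supervision

Let $M$ be the $nkJ\times P$ matrix with rows $\nabla_\theta\,\partial_g^\alpha Q_\theta(x_i)$, for $i\le N$ and $|\alpha|\le r$. Its rank is the number of independent constraints that the buffer places on the critic.

**Theorem 1.** *Assume (A1) and (A2), and suppose that $kJ\le w_1$ or $n\ge2(p+1)$. Then, almost surely,*

$$\operatorname{rank}M=\min\{P,\;nkJ\}.$$

The bound on the first width is sharp. If $n\le p$, some nonzero affine function of $u$ vanishes on the buffer. Adding it to a first-layer preactivation changes no data, so the rank is below $P$. If $w_1<J$, $k=1$ and $p$ is large, then $P<pJ$, and the formula fails at $n=p$. The same observation shows that a condition on $n$ is needed when $k$ is large.

The proof first shows that the activations of all neurons on all tuples are algebraically independent functions of the weights. This lets us switch neurons on and off, or amplify them, separately for each tuple, without overestimating the rank. We then use each tuple to eliminate $J$ parameter directions, working from the first layer upward.

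### 3.2 Learning Efficiency in Knowledge Distillation

Let the teacher be $Q_\theta$, and let the student $Q_{\theta'}$ have the same architecture, so that $f=Q_{\theta'}-Q_\theta$ in (1). This describes a critic update with a frozen, realizable target. The buffer *identifies* the teacher if every student with zero loss satisfies $Q_{\theta'}\equiv Q_\theta$.

**Theorem 2.** *Assume (A1) and (A2). Almost surely:*

1. *If $n\ge n_0+1$, the buffer identifies the teacher.*
2. *If $n<\max\{P/(kJ),\,p+1\}$, a continuum of distinct student functions have zero loss.*

Above the floor of order $p$, the threshold depends on $k$ and $J$ only through their product. One goal gradient is therefore worth exactly $d$ extra relabeled goals, and using both techniques multiplies their savings.

For example, take the dimensions of the largest ContinuousSeek task of Levine and Feizi: $p=40$, $d=20$, and two hidden layers of width 256, so that $P=81{,}665$. With an activation from (A1), the numbers of transitions are as follows.

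| Supervision | Necessary | Sufficient |
|---|---|---|
| Values | 81,665 | 81,666 |
| Values, 5 goals per transition | 16,333 | 16,334 |
| Values and goal gradients | 3,889 | 3,890 |
| Values and goal gradients, 5 goals per transition | 778 | 779 |

Theorem 1 also has a consequence for targets that are not realizable.

**Corollary.** *Under the assumptions of Theorem 1, the following holds for almost every buffer. If $nkJ\le P$, the architecture with all hidden widths doubled can fit every assignment of the $nkJ$ target values and derivatives. If $nkJ>P$, the original architecture can fit only a null set of assignments.*

### 3.3 Learning Efficiency for the Bellman Equation

We now let the target depend on the critic being trained. Consider environments of the following form:

- The dynamics $\mathcal T:\mathcal S\times\mathcal A\to\mathcal S$ are deterministic and real analytic. The learner need not know them.
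- Parameters range over a connected open set $\Theta\subseteq\mathbb R^P$. The backup $V_\theta(s,g)$ is analytic in $(\theta,s,g)$, and $\|V_\theta-V_{\theta'}\|_\infty\le\|Q_\theta-Q_{\theta'}\|_\infty$.
- The Q-function is realizable. That is, for some $\theta\in\Theta$, the reward is
$$R_\theta(u,g)=Q_\theta(u,g)-\gamma V_\theta(\mathcal T(u),g),\qquad 0\le\gamma<1.$$

Two backups qualify with $\Theta=\mathbb R^P$. One is the DDPG backup $Q_\theta(s,\pi(s,g),g)$, for a fixed analytic actor $\pi:\mathcal S\times\mathcal G\to\mathcal A$. The other is the soft optimality backup $\beta\log\int_{\mathcal A}e^{Q_\theta(s,a,g)/\beta}\,da$, with $\beta>0$. The hard maximum over actions qualifies on any $\Theta$ where it is analytic.

The Bellman loss of $\theta'$ is (1) with $f=Q_{\theta'}-R_\theta-\gamma V_{\theta'}(\mathcal T(u),g)$. It vanishes exactly when the critic agrees with its own target on the buffer, to order $r$.

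**Theorem 3.** *Assume (A1), (A2) and the setting above. For all but at most $P$ values of $\gamma$, almost surely:*

1. *If $n\ge n_0+1$, every $\theta'\in\Theta$ with zero Bellman loss has $Q_{\theta'}\equiv Q_\theta$.*
2. *If $n<P/(kJ)$, a continuum of environments with distinct Q-functions give the same transitions, rewards, and goal derivatives of rewards up to order $r$ on the buffer.*

*For the DDPG backup, no value of $\gamma$ is exceptional, provided $\pi(\mathcal T(u),g)$ depends on $g$ for some $u$.*

Part 2 is a lower bound for every algorithm that sees only these data.

### 3.4 High-Dimensional Goals

When goals are images, $d$ may exceed the width. The sample complexity then stops depending on $d$.

**Proposition 4.** *Assume (A1), and let $k=r=1$. Suppose that $w=w_1$ satisfies $2\le w\le d$ and that every hidden width is at least $w$. Put $P_0=P-w(d-w)$. Almost surely, the buffer identifies the teacher if $n\ge\lceil P_0/w\rceil+1$, and does not if $n<P_0/(w+1)$.*

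With $L$ layers of width $w$, a buffer of $p+L(w+1)+3$ samples suffices. For $p=0$, the threshold lies between $Lw+1$ and $Lw+L+3$. Gradients thus reduce the cost from one sample per weight to about one per neuron.

### 3.5 ReLU Critics

**Proposition 5.** *Let $\sigma$ be ReLU, and suppose no preactivation vanishes on the buffer. If $nk<w_1p+\sum_\ell w_\ell+1$, then all values and goal derivatives on the buffer are constant along a segment through $\theta$. The segment moves only biases and first-layer state-action weights.*

When all weights are nonzero, such a motion is not a rescaling of neurons. In the example above, a ReLU critic therefore needs at least 10,753 tuples to determine its parameters, even locally and up to rescaling. A smooth critic needs 3,889 for local determination. This is a reason to pair gradient matching with smooth activations.

## 4 Related Works

Derivative matching appears as attention transfer (Zagoruyko and Komodakis 2017), Sobolev training (Czarnecki et al. 2017) and Jacobian matching (Srinivas and Fleuret 2018). Czarnecki et al. show that some sufficiently large network interpolates given values and gradients. Cocola and Hand (2020) prove convergence for wide two-layer networks, and Fisher et al. (2025) analyze random feature models. To our knowledge, the rank of derivative supervision had not been determined for deep networks.

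Milli et al. (2019) reconstruct nondegenerate ReLU networks with one hidden layer of width $w$ from $O(w\log w)$ chosen gradient queries. They ask whether $\tilde O(Lw)$ queries suffice at depth $L$, ignoring computation. Proposition 4 answers the analogous question for generic smooth networks, using passive samples. It does not settle the ReLU question.

For values alone, $2P+1$ generic samples separate all members of an analytic family (Sontag 2002). Grohs and Trödler (2026) characterize where the parameter derivatives of a deep tanh network are independent, and prove stability from $2P+1$ samples. Their guarantees cover every regular teacher, whereas ours cover almost every teacher. Madden and Thrampoulidis (2024) and Madden (2024) bound Jacobian ranks to study interpolation of values, and our corollary uses their doubling argument.

Independence of the parameter derivatives gives the rank formula for $k=J=1$, but not for gradients. For example, monomials are independent, yet quartics in two variables have 15 coefficients and five generic values and gradients impose only 14 conditions. This is one of the exceptions in the theorem of Alexander and Hirschowitz.

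Our elimination argument is in the spirit of their specialization method and of the tropical approach of Draisma (2008). The use of complex poles to study deep networks goes back to Fefferman (1994).

## 5 Limitations and Conclusion

Like the propositions of Levine and Feizi, our identification results assume exact labels and a realizable target. They give neither an efficient algorithm nor a quantitative noise tolerance, and conditioning may be poor near the threshold. The density assumption excludes consecutive steps of a deterministic trajectory and the hindsight goals taken from it (Andrychowicz et al. 2017). Theorem 3 excludes discontinuous rewards and sampled stochastic transitions. When $kJ>w_1$ and $P/(kJ)<2(p+1)$, Theorem 2 locates the threshold only to within a factor of about two.

Within this setting, the benefit of goal gradients is exactly the factor $d+1$ that counting suggests, at every depth, and it compounds with relabeling. A version with explicit noise tolerance is the natural next question.

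## Appendix A: Proofs

We repeatedly use two facts. A nonzero analytic function on a connected open set vanishes only on a null set. A limit of matrices of rank at most $\rho$ has rank at most $\rho$.

### A.1 Theorem 1 (Rank Formula)

#### Problem setting

Let $\rho$ be the maximum rank of $M$ over all $\theta$ and all buffers, with inputs allowed anywhere in $\mathbb R^{p+d}$. The minors of $M$ are analytic, so this rank is attained almost surely. We must show that $\rho\ge\min\{P,NJ\}$.

Dots denote parameter directions, and $\Pi_I$ is the projection onto the coordinates in $I$.

#### Step 1: Algebraic independence

We attach one or two *generators* to each activation:

- $\tanh z$, for tanh;
- $\chi(z)$, for the logistic function and SiLU;
- $\chi(z)$ and $\log(1+e^z)$, for softplus;
- $\varphi(z)=\Phi'(z)$ and $\Phi(z)$, for GELU.

In each case, $\sigma$ and all its derivatives are polynomials in $z$ and the generators. Let $z_{\nu i}(\theta)$ be the preactivation of neuron $\nu$ at input $x_i$.

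**Lemma 1.** *Fix finitely many inputs such that the vectors $(x_i,1)$ are linearly independent over $\mathbb Q$. Then the coordinates of $\theta$, together with the generators evaluated at all $z_{\nu i}(\theta)$, are algebraically independent functions of $\theta$.*

*Proof.* We begin with a claim in one variable $\tau$. Suppose the real numbers $\mu_i$ are linearly independent over $\mathbb Q$, and so are their squares. Then the generators evaluated at the $\mu_i\tau$ are algebraically independent over $\mathbb C(\tau)$.

The first generators are Möbius transforms of $e^{2\mu_i\tau}$, $e^{\mu_i\tau}$ or $e^{-\mu_i^2\tau^2/2}$. Distinct monomials in these exponentials have distinct exponential growth rates, so the first generators are independent over $\mathbb C(\tau)$. Let $\mathbb F$ be the field they generate over $\mathbb C(\tau)$. It consists of meromorphic functions on $\mathbb C$, is closed under differentiation, and contains the derivatives of the second generators.

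We use the theorem of Ostrowski (1946): if antiderivatives of elements of such a field are algebraically dependent over it, then a nontrivial linear combination of them, with constant coefficients, lies in the field. We exclude this in both cases.

For softplus, the derivative of $\sum_ic_i\log(1+e^{\mu_i\tau})$ has residue $c_i$ at $\tau=\pi\sqrt{-1}/\mu_i$. The derivative of a meromorphic function has no nonzero residues, so every $c_i$ is zero.

For GELU, each nonzero element of $\mathbb F$ has the form $f(\tau)e^{-\kappa\tau^2}(1+O(e^{-\delta\tau^2}))$ as $\tau\to+\infty$, with $f$ rational and $\delta>0$. Since $\Phi(-z)=1-\Phi(z)$, the field would contain a nontrivial combination of the tails $1-\Phi(|\mu_i|\tau)$. Among the terms present, the one with the smallest $|\mu_i|$ dominates, up to an exponentially small relative error. So $(1-\Phi(z))/\varphi(z)$ would agree with a rational function up to an exponentially small error. Its asymptotic series $\sum_j(-1)^j(2j-1)!!\,z^{-2j-1}$ would then be a convergent Laurent expansion at infinity. This series diverges, which proves the claim.

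Now add the neurons one at a time, layer by layer. Let $(w,b)$ be the incoming parameters of the next neuron $\nu$, and let $\theta_-$ be all other parameters. The earlier generators and the inputs $h_i$ to $\nu$ depend only on $\theta_-$.

For almost every $\theta_-$, the vectors $(h_i,1)$ are independent over $\mathbb Q$. In the first layer this is the hypothesis. In a later layer, take a neuron $\nu'$ in the preceding layer. Each nontrivial rational combination of the $\sigma(z_{\nu'i})$ is a nonzero polynomial in quantities already proved independent. It is therefore nonzero almost everywhere, and there are countably many such combinations.

Suppose a nonzero polynomial relation appears when $\nu$ is added. View it as a polynomial in $(w,b)$ and the generators of $\nu$. By induction, it remains nonzero at almost every $\theta_-$. Fix such a $\theta_-$ for which the $(h_i,1)$ are independent over $\mathbb Q$.

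Restrict to a generic line $(w,b)=\tau(w^\circ,b^\circ)$. The polynomial remains nonzero. The slopes $\mu_i=w^\circ\cdot h_i+b^\circ$ are independent over $\mathbb Q$. So are their squares, because an identity among the squares, differentiated in $b^\circ$, would give one among the slopes. This contradicts the claim. ∎

#### Step 2: Choosing activations separately on each tuple

By the chain rule, each entry of $M$ is a polynomial in $\theta$, the inputs, and the numbers $\sigma^{(j)}(z_{\nu i})$. This polynomial does not depend on $\sigma$.

Assign a power series $\psi_{\nu i}$ to each neuron and tuple, and substitute $\psi_{\nu i}^{(j)}(0)$ for these numbers. Call the result a *formal matrix*. It is the matrix $M$ of a network in which neuron $\nu$, on tuple $i$, applies $\psi_{\nu i}$ to the deviation of its preactivation from the unperturbed value. We allow the following series, with arbitrary real $y$ and $o$:

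- **Pole case** (tanh, logistic, SiLU): $\psi(t)=y/(1-yt)$.
- **Exponential case** (softplus, GELU): $\psi(t)=o+ye^t$.

**Lemma 2.** *For all parameters, buffers and allowed series, the formal matrix has rank at most $\rho$.*

*Proof.* By continuity, we may assume that the inputs satisfy the hypothesis of Lemma 1, as almost all buffers do. The minors of $M$ of size $\rho+1$ are polynomials in $\theta$ and the generators, and they vanish for all $\theta$. By Lemma 1 they are zero polynomials. They therefore still vanish when the generators are replaced by arbitrary numbers and the preactivations are recomputed layer by layer.

The same holds for any rescaled activation $\sigma_\lambda(z)=c_1\sigma(c_2z+c_3)$ with $c_1c_2\ne0$, since rescaling amounts to an invertible affine change of $\theta$. Make these choices:

| Activation | $\sigma_\lambda(z)$ | Generator values |
|---|---|---|
| tanh, logistic | $\lambda^{-1}\sigma(-z/\lambda)$ | $\lambda y$ |
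| SiLU | $\lambda^{-1}\sigma(1-z/\lambda)$ | $\lambda y$ |
| softplus | $\lambda\sigma(z)$ | $y/\lambda$ and $(o+y)/\lambda$ |
| GELU | $\sigma(z/\lambda-\lambda)$ | $-y$ and $-(o+y)/\lambda$ |

As $\lambda\to\infty$, the polynomial expression for $\sigma_\lambda^{(j)}$ tends to $\psi^{(j)}(0)$, uniformly for bounded $z$. This follows from the facts below.

- The $j$th derivative of $\tanh$ or $\chi$ is a polynomial of degree $j+1$ in its generator, with leading coefficient $(-1)^jj!$.
- For SiLU, $\sigma^{(j)}=z\chi^{(j)}+j\chi^{(j-1)}$.
- For softplus, $\sigma^{(j)}=\chi+O(\chi^2)$ when $j\ge1$.
- For GELU, $\sigma'=\Phi+z\varphi$. For $j\ge2$, $\sigma^{(j)}$ is $\varphi$ times a polynomial with leading term $(-1)^{j-1}z^j$.

By induction on layers, the preactivations remain bounded. The formal matrix is thus a limit of matrices of rank at most $\rho$. ∎

#### Step 3: A simpler matrix

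Set $v=(1,\dots,1)$, and use Taylor coefficients in place of derivatives. We introduce notation for one tuple.

For $1\le\ell<L$, let $h^\ell$ be the vector of the $\psi(0)$ in layer $\ell$, and let $D_\ell$ be the diagonal matrix of the $\psi'(0)$. Let $E$ be the inclusion of the goal coordinates in $\mathbb R^{p+d}$. Put

$$Y=D_{L-1}W_{L-1}\cdots D_1W_1E,$$

with $Y=E$ if $L=1$. Let $\xi_j$ be the $j$th row of $W_LY$.

For neuron $j$ of layer $L$, let column $j$ of $H$ list the $J$ Taylor coefficients of $\eta\mapsto\psi_j(\xi_j\cdot\eta)$. Define $A_L$ in the same way from $\psi_j'$, and set $A_\ell=A_{\ell+1}W_{\ell+1}D_\ell$. Let $e_0$ be the unit vector of the value row, $\alpha=0$.

**Lemma 3.** *The matrix whose rows at each tuple are given by*

$$\dot\theta\longmapsto\sum_{\ell=1}^LA_\ell(\dot W_\ell h^{\ell-1}+\dot b_\ell)+H\dot v+\dot c\,e_0\tag{2}$$

*has rank at most $\rho$.*

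*Proof.* In the formal matrix, replace every goal $g$ by $g/\varepsilon$, and multiply the columns of the first-layer goal weights by $\varepsilon$. Under a goal perturbation $\eta$, the input factor in these columns becomes $g+\varepsilon\eta$.

If $L\ge2$, also replace $W_1$ by $\varepsilon W_1$ and $W_L$ by $W_L/\varepsilon$, and multiply all columns of layers below $L$ by $\varepsilon$. The perturbation $\eta$ now changes preactivations below layer $L$ by $O(\varepsilon)$. It changes those in layer $L$ by $\xi_j\cdot\eta+O(\varepsilon)$. These estimates hold for each Taylor coefficient in $\eta$. Backpropagation gives (2) as $\varepsilon\to0$. ∎

**Removing the output layer in the exponential case.** Here $H=A_L+e_0o^\top$, where $o$ is the vector of last-layer offsets. Subtracting the $b_L$ columns from the $v$ columns leaves $e_0o^\top$. These offsets occur nowhere else and are free on each tuple. We can also delete the $c$ entry of any tuple: multiply its last-layer series by $\lambda$, divide its rows by $\lambda$, and let $\lambda\to\infty$.

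Choose $t=\min\{N,w_L+1\}$ tuples, spread as evenly as possible over the transitions. Make $t$ of the output columns the unit vectors of their value rows, and make any other output columns zero. Delete these $t$ rows and all output columns. Then $\rho$ is at least $t$ plus the rank of what remains.

It suffices to show that the remaining matrix can have maximal rank. If $t=w_L+1$, this gives $\rho\ge\min\{P,NJ\}$ directly. Otherwise $t=N\le w_L$. By (A2) we have $J-1\le w_{L-1}$, so $N(J-1)\le w_Lw_{L-1}\le P-w_L-1$. Maximal rank then gives $\rho\ge NJ$.

In the pole case we delete nothing. In both cases each tuple now has $m\in\{J-1,J\}$ rows, and our task is to attain maximal rank. We discard tuples with $m=0$.

#### Step 4: Ordering the tuples

Given an order of the tuples, number their rows consecutively and assign the rows cyclically to the $w_1$ first-layer neurons. Each tuple receives $m$ distinct neurons, and each neuron receives a list of inputs.

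**Lemma 4.** *There are an order and a buffer such that the first $p+d+1$ inputs on each list, or all of them if there are fewer, are affinely independent.*

*Proof.* It suffices that the first $p+1$ inputs on each list come from different transitions. Independence for that list then holds for one buffer: give these inputs affinely independent $u$ and zero goals, and give the next $d$ inputs the coordinate vectors as goals. Hence it holds for all lists on almost every buffer.

From each transition, take the longest initial run of tuples having at most $w_1$ rows in total. List these runs first. A run meets each neuron at most once, so we are done if no tuple is left over.

Otherwise some transition has more than $w_1$ rows. Then $kJ>w_1$, so $n\ge2(p+1)$. The row counts of the transitions differ by at most one, so all are at least $w_1$. Each run therefore has either $w_1$ rows or at least $\max\{w_1-J+1,J-1\}\ge w_1/2$ rows. Thus the runs cover the first $(p+1)w_1$ rows. ∎

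Fix this order and buffer.

#### Step 5: Fixing the weights

Say that a neuron has *level* $y$ if $\psi(0)=y$ and $\psi'(0)=y^2$. Both families allow every level. For the last layer in the exponential case we require only $\psi'(0)=y^2$, because its offsets were used in Step 3.

We use two kinds of settings for a tuple with $m$ rows, with $\lambda\to\infty$. Each is centered on a layer $\ell$. All neurons below that layer have level 1. In each layer above it, the first $m$ neurons have level 1 and the others have level 0.

- **Setting I.** In layer $\ell$, a set $I$ of $m$ neurons has level $\lambda$, and the rest have level 0. Optionally, one neuron of layer $\ell-1$ is raised to level $\lambda^2$, and a second to level $\lambda$.
- **Setting II**, for $\ell<L$. Choose a set $T$ in layer $\ell$ and a neuron $q\in T$. Neuron $q$ has level $\lambda^3$, the rest of $T$ has level $\lambda^2$, and the rest of the layer has level 1.

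There are finitely many settings. Choose $W_1,\dots,W_{L-1}$ with all minors positive, for instance as Cauchy matrices.

Suppose $r\ge1$. Every layer has at least $m\ge d$ neurons of positive level, so $Y$ has rank $d$ by the Cauchy–Binet formula. Replacing $Y$ by $YG$, for invertible $G$, is a linear change of $\eta$. This is an invertible row operation within each degree. We may therefore make the columns of $Y$ orthonormal and pass to a subsequence on which $Y\to Y_\infty$, still of rank $d$.

Now choose $W_L$ with all minors positive, such that in every setting the rows $\xi_j$ of $W_LY_\infty$ satisfy two conditions:

- the matrix $(\xi_j^\alpha)_{|\alpha|\le r}$ is invertible on any $J$ indices $j$;
- the matrix $(\xi_j^\alpha)_{1\le|\alpha|\le r}$ is invertible on any $J-1$ indices $j$.

This is possible because positivity of minors is an open condition, distinct monomials are independent, and $W_L\mapsto W_LY_\infty$ is onto. If $r=0$, then $Y$ plays no role and both conditions are automatic.

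The coefficient of $\eta^\alpha$ in $\psi'(\xi\cdot\eta)$ is $\psi^{(|\alpha|+1)}(0)\,\xi^\alpha/\alpha!$. These choices therefore have the following consequences. We write $B$ and $B'$ for $m\times m$ matrices with invertible limits.

- In Setting I, $A_\ell=\lambda^2B\Pi_I$, and the coefficients in (2) of all later layers, including the output layer, are $O(\lambda)$. When $\ell=L$ in the pole case, we first rescale $\eta$ by $1/\lambda$, and we then also have $H=\lambda B'\Pi_I$.
- In Setting II, $A_{\ell+1}=B\Pi_{\{1,\dots,m\}}$, and all coefficients above layer $\ell+1$ are bounded.

#### Step 6: Eliminating parameters

Divide the remaining parameters into *blocks*. The first block is $(W_1,b_1)$. Then, for $\ell=2,\dots,L$, come the individual columns of $W_\ell$, in an order chosen as we proceed, followed by $b_\ell$. In the pole case there is a last block $(v,c)$.

A nonzero subspace $K$ is a *staircase* if some initial blocks vanish, the next block lies in a nonzero subspace $K_0$, and all later blocks are free. We call the block containing $K_0$ the current block.

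A tuple *cuts* $K$ to $K'$ if it has a sequence of allowed series with the following property: every subsequential limit of vectors of $K$ annihilated by its rows lies in $K'$.

**Lemma 5.** *Start from the whole space and take the tuples in order. Until the zero space is reached, each tuple cuts the current staircase $K$ to a staircase, or the zero space, of dimension $\max\{\dim K-m,0\}$.*

*Proof.* Let $e=\dim K_0$. All estimates below concern bounded sequences of annihilated vectors in $K$. In each case, $K'$ is defined by the conditions derived for their limits.

**Case 1: the current block is a column $\dot w_q$ of $\dot W_\ell$, with $\ell\ge2$.** Choose $I$ of size $m$ such that $\Pi_I$ has rank $\min\{m,e\}$ on $K_0$. Use Setting I, raising neuron $q$ of layer $\ell-1$ to level $\lambda^2$. If another column remains, call it $\dot w_{q'}$ and raise neuron $q'$ to level $\lambda$. Then (2) gives

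$$\Pi_I(\lambda^2\dot w_q+\lambda\dot w_{q'})=O(1).$$

If no other column remains, it gives instead

$$\Pi_I(\lambda^2\dot w_q+\dot b_\ell)=O(1/\lambda).$$

In either case $\Pi_I\dot w_q\to0$. If $e\ge m$, these are $m$ independent conditions on $K_0$.

If $e<m$, the current block vanishes in the limit. Reducing the same equation modulo $\Pi_IK_0$ shows that $\Pi_I$ maps the limit of the next block into $\Pi_IK_0$. This imposes $m-e$ independent conditions on that block.

**Case 2: the current block is $\dot b_\ell$ with $\ell\ge2$, or $(\dot W_1,\dot b_1)$ with $\ell=1$.** Write $\zeta=\dot b_\ell$ or $\zeta=\dot W_1x+\dot b_1$, respectively. We need a set $I$ of size $m$ such that $\Pi_I\zeta$ has rank $\min\{m,e\}$ on $K_0$.

For a bias block, such a set clearly exists. For the first block, take the neurons assigned in Step 4. Inductively, $K_0$ consists of one affine function per neuron, vanishing at that neuron's earlier inputs. If $e\ge m$, each neuron of $I$ has at most $p+d$ earlier inputs. If $e<m$, exactly $e$ of them do. Lemma 4 gives the required rank.

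There are three subcases.

(a) Suppose $e\ge m$, or no block follows. Setting I gives $\Pi_I\zeta\to0$, which is $\min\{m,e\}$ independent conditions. For the first block, this also maintains the description of $K_0$.

(b) Suppose $e<m$ and $\ell<L$. Choose $T\subset I$ of size $e$ such that $\Pi_T\zeta$ is bijective on $K_0$, and choose $q\in T$. Declare column $q$ of $\dot W_{\ell+1}$, written $\dot w_q$, to be the next block. Setting II gives

$$\Pi_{\{1,\dots,m\}}\big(W_{\ell+1}D_\ell\zeta+\lambda^3\dot w_q\big)=O(\lambda^2).$$

Coordinates of $\zeta$ outside $T$ contribute only $O(1)$. Let $C$ be the submatrix of $W_{\ell+1}$ on the first $m$ rows and the columns $T$. It has rank $e$, so $\Pi_TD_\ell\zeta=O(\lambda^3)$. The entries of $D_\ell$ on $T$ are at least $\lambda^4$. Hence $\Pi_T\zeta\to0$, and the current block vanishes in the limit. Reducing modulo the range of $C$ puts the limit of $\Pi_{\{1,\dots,m\}}\dot w_q$ in that range. This is $m-e$ independent conditions on the next block.

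(c) Suppose $e<m$ and $\ell=L$ in the pole case. Setting I gives

$$\lambda B\Pi_I\zeta+B'\Pi_I\dot v=O(1/\lambda).$$

The current block again vanishes in the limit. The limit of $B'\Pi_I\dot v$ lies in the limit of the $e$-dimensional spaces $B\Pi_I\zeta(K_0)$. This is $m-e$ independent conditions on $(\dot v,\dot c)$.

**Case 3: the current block is $(\dot v,\dot c)$.** This is the pole case, so $m=J$. Choose $J$ coordinates on which $K_0$ projects with rank $\min\{J,e\}$.

If they exclude $c$, use Setting I on them, with $\ell=L$. Then $\lambda B'\Pi_I\dot v+\dot c\,e_0=0$, so they tend to zero.

If they include $c$, give level 1 to the other $J-1$ chosen neurons and to all lower layers, and level 0 to the rest of layer $L$. The corresponding columns of $H$, together with $e_0$, are independent by the second condition on $W_L$. So the chosen coordinates vanish. ∎

To finish, suppose a tuple cuts $K$ to $K'$, and the later tuples have series for which their kernel in $K'$ has dimension at most $\kappa$. Along a subsequence, the first tuple's kernels in $K$ have constant dimension and converge to a subspace of $K'$. By semicontinuity of rank, the joint kernel in $K$ has dimension at most $\kappa$ for large $\lambda$.

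Apply this backward through Lemma 5. We obtain series for which the nullity is at most the number of columns minus the number of rows, or zero if that difference is negative. This is the maximal rank required in Step 3, and Theorem 1 follows. ∎

### A.2 Theorem 2 and the Corollary (Distillation)

We use a standard argument that one extra sample turns local uniqueness into global uniqueness.

**Lemma 6.** *Let $F_\theta(x)$ be jointly analytic, with $\theta$ in a connected open subset of $\mathbb R^P$ and $x$ in an open box. Let $\rho_n$ be the generic rank of the map from $\theta$ to the values and goal derivatives up to order $r$ of $F_\theta$ on $n$ transitions. Almost surely:*

1. *If $\rho_n=P$, the data on $n+1$ transitions determine the function $F_\theta$.*
2. *If $\rho_n<P$, the data on $n$ transitions are constant on a manifold of positive dimension through $\theta$.*

*Proof.* Part 2 is the constant rank theorem.

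For part 1, fix a generic buffer of $n$ transitions. Choose $P$ data coordinates giving a map $\Psi$ whose Jacobian determinant is not identically zero. Its critical values form a null set by Sard's theorem. Since $\Psi$ is a local diffeomorphism off a null set, the preimage of these values is also null. For almost every $\theta$, the fiber through $\theta$ is therefore discrete, and hence countable.

For each $\theta'$ in this fiber with $F_{\theta'}\not\equiv F_\theta$, the two functions agree only on a null set of inputs. Almost every additional tuple excludes all such $\theta'$. The set of pairs $(\theta,\text{buffer})$ where identification fails is the projection of a locally closed set, so it is measurable. Fubini's theorem completes the proof. ∎

Theorem 2(1) follows from Theorem 1 at $n=n_0$ and Lemma 6 with $F=Q$.

Theorem 1 with $r=0$, $k=1$ and $n=P$ shows that, at almost every $\theta$, the parameter derivatives of $Q_\theta$ are independent and $\theta\mapsto Q_\theta$ is locally injective. This holds for any widths. Lemma 6(2) now proves Theorem 2(2) when $n<P/(kJ)$. When $n\le p$, use the line of parameters described after Theorem 1. ∎

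For the corollary, suppose $nkJ\le P$. The data map is a submersion somewhere, so its image contains a ball. Every data vector is then a multiple of the difference of two points of the image. A network of doubled widths realizes every function $t(Q_{\theta_1}-Q_{\theta_2})$. If $nkJ>P$, the image of the smooth data map is null. ∎

### A.3 Theorem 3 (Bellman Equation)

The Bellman residual of $\theta'$ is $R_{\theta'}-R_\theta$, so we apply Lemma 6 with $F=R$. Part 2 follows from $\rho_n\le nkJ<P$ and local injectivity.

For part 1, take $n=n_0$. At $\gamma=0$ the Jacobian is $M$. By Theorem 1, some $P\times P$ minor is nonzero at some parameter in $\Theta$ and some buffer. At that parameter and buffer, the corresponding Bellman minor is a nonzero polynomial in $\gamma$ of degree at most $P$. Away from its roots the generic rank is $P$, and Lemma 6 gives $R_{\theta'}\equiv R_\theta$. Then

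$$\|Q_{\theta'}-Q_\theta\|_\infty\le\gamma\|Q_{\theta'}-Q_\theta\|_\infty,$$

so the two critics are equal.

It remains to remove the exceptional discounts for the DDPG backup. For $x_i=(u,g_i)$, put $x_i'=(\mathcal T(u),\pi(\mathcal T(u),g_i),g_i)$. Suppose $\sum_i(c_ix_i+c_i'x_i')$ vanishes identically in the buffer. The goal coordinates force $c_i'=-c_i$. Differentiating the action coordinates in $g_i$ forces $c_i'=0$, because the actor depends on the goal. Hence these $2N$ inputs almost surely satisfy the hypothesis of Lemma 1.

For such a buffer, the Bellman Jacobian is polynomial in $\theta$ and the activation derivatives at the $2N$ inputs. The proof of Lemma 2 therefore applies to it, with $\rho$ now its generic rank. Assign the zero series to every neuron at every $x_i'$. The next-state network then outputs just $c$. We recover the formal matrix of Step 2, with its $c$ column multiplied by $1-\gamma\ne0$.

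The minors of that matrix are polynomial in the inputs, so the rank bound extends to all buffers in $\mathbb R^{p+d}$. Steps 3–6 show that the generic Bellman rank is $P$ for every $\gamma$. ∎

### A.4 Proposition 4 (High-Dimensional Goals)

For the upper bound, let $n=\lceil P_0/w\rceil$, which is at least $w$. By Lemma 6, it suffices to find one parameter and buffer with rank $P$. Call the last $d-w$ goal coordinates *extra*. Set them to zero in every input, and set the corresponding columns of $W_1$ to zero.

The rows for values and for the first $w-1$ goal derivatives vanish on the extra parameters. On the other $P_0$ parameters they form the matrix of Theorem 1, with $p+1$ undifferentiated coordinates and $J=w$. They generically have rank $P_0$.

The row for an extra coordinate $q$ at tuple $i$ is $\dot\theta\mapsto\nabla_{b_1}Q_\theta(x_i)\cdot\dot w_q$, where $\dot w_q$ is the corresponding column of $\dot W_1$. The $w$ components of $\nabla_{b_1}Q_\theta$ are generically independent functions, by Section A.2. Their values at $n\ge w$ generic inputs therefore span $\mathbb R^w$. These rows determine all extra parameters, so the rank is $P$.

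For the lower bound, note that $W_1E$ has rank $w$ almost surely. The directions for which $\dot W_1E$ vanishes on $\ker(W_1E)$ form a space of dimension $P_0$. For such a direction, $\dot\theta\cdot\nabla_\theta Q_\theta$ is constant along $\ker(W_1E)$. Each tuple therefore imposes at most $w+1$ conditions on this space. If $n(w+1)<P_0$, the rank is below $P$. Lemma 6(2) and local injectivity complete the proof. ∎

### A.5 Proposition 5 (ReLU Critics)

Vary only the biases, including $c$, and the first-layer state-action weights. There are $w_1p+\sum_\ell w_\ell+1$ of these parameters. Near $\theta$, the activation pattern at each tuple is fixed. The goal derivatives of positive order do not depend on the varied parameters, and the $nk$ values are affine in them. With fewer values than varied parameters, this affine map is constant along some line through $\theta$. A short segment of that line preserves all activation patterns. ∎
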